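# Optimal Importance Sampling for Subspace Newton Methods Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

The local rate of Stochastic Subspace Cubic Newton (SSCN), like the rate of sketch-and-project, is a number $\zeta$ determined by the Hessian and by the sampling of coordinates. Hanzely, Doikov, Richtárik and Nesterov (2020) left open whether a sampling that maximizes $\zeta$ can be implemented. We show that it can be learned from the subspace oracle without forming the Hessian.

For single coordinates in dimension $d$, $\tilde O(\sqrt{d/\zeta_{\rm ser}})$ oracle calls give probabilities whose rate is arbitrarily close to the optimum $\zeta_{\rm ser}$. From a worst-case start, no cyclic, greedy or adaptive order is more than a constant factor faster at quartering the error. For minibatches, $\tilde O(\sqrt{d/(\tau\zeta_\tau)})$ calls give a sampling of $\tilde O(\tau)$ coordinates that attains $\zeta_\tau$, the best rate of any weighted determinantal sampling of expected size $\tau$. As a consequence, we obtain an accelerated method whose global complexity is governed by the best such sampling for the Hessian at the optimum.

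## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is $\mu$-strongly convex with an $M$-Lipschitz Hessian, and $d$ is too large for the Hessian to be stored. We write $x^*$ for the minimizer, $f^*=f(x^*)$ and $H_*=\nabla^2f(x^*)$.

### 1.1 Choosing the subspace

In its coordinate form, SSCN (Hanzely et al., 2020) draws a set $S\subseteq[d]$ from a distribution $\mathcal D$ and takes a cubic Newton step in those coordinates. For $H\succ0$, let $H_S$ be the principal submatrix on $S$, and let $H_S^\dagger$ be its inverse padded with zeros. Define
$$\zeta(\mathcal D;H):=\lambda_{\min}\big(H^{1/2}\,\mathbb E[H_S^\dagger]\,H^{1/2}\big).\tag{2}$$
Hanzely et al. prove that SSCN needs $O(\zeta(\mathcal D;H_*)^{-1}\log\frac1\varepsilon)$ iterations near $x^*$, for every $\mathcal D$.

Their theorem does not say which $\mathcal D$ to use, and they note that the question is open even for quadratics. They propose four candidates:

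- sampling by the diagonal of the Hessian;
- determinantal point processes (DPPs);
- samplings designed through expected separable overapproximation (ESO);
- greedy selection.

The first and third can be far from optimal. The second appears to need the whole Hessian, and the fourth needs the whole gradient at every step.

The difficulty is circular. The best sampling depends on $H^{-1}$, and applying $H^{-1}$ is the task that the sampling is supposed to speed up.

### 1.2 Contributions

(a) **Optimal serial sampling.** We learn near-optimal probabilities for single coordinates in $\tilde O(\sqrt{d/\zeta_{\rm ser}})$ calls. On ill-conditioned problems, this is less than the $1/\zeta_{\rm ser}$ iterations that the optimal sampling itself needs for a constant reduction of the error. We also learn near-optimal parameters for accelerated coordinate descent (Theorem 5.4).

(b) **Minibatch sampling.** We match every weighted DPP of expected size $\tau$, using batches larger by one logarithmic factor (Theorem 5.5). The learned sampling consists of a fixed *core* of coordinates together with independent draws. The key step shows that a good core is found by keeping batches drawn from the current near-optimal serial sampling.

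(c) **Limits of all other rules.** For every Hessian, the one-step rate of the greedy rule is at most $\pi/2$ times $\zeta_{\rm ser}$. A comparable lower bound holds for arbitrary orders (Theorem 5.6). In contrast, the best rate over *all* minibatch samplings is NP-hard to approximate (Theorem 5.7).

(d) **Convergence.** SSCN inherits the learned rates locally. A method with momentum solves (1) globally in
$$\tilde O\Big(\sqrt{\tfrac{d}{\tau\,\zeta_\tau(H_*)}}\,\Big(\sqrt{\tfrac{MR}{\mu}}+\log\tfrac1\varepsilon\Big)\Big)$$
calls, where $R$ measures the initial error (Section 6).

**Example 1 (What is at stake).** Let $H=I-(1-\epsilon)uu^\top$ with $0<\epsilon<1$. Here the unit vector $u$ has $s\ge2$ equal nonzero entries, and $2s\le\tau\le(d-1)/2$. Testing (2) with $u$ gives
$$\zeta(\mathcal D;H)\le\epsilon s+\mathbb P(S\supseteq\operatorname{supp}u).$$
Thus every serial sampling has rate at most $\epsilon s$, and uniform batches of size $b$ have rate at most $\epsilon s+(b/d)^s$. The diagonal of $H$ is nearly constant, and by (3) below an unweighted DPP of expected size $\tau$ has rate at most $\epsilon$. Our sampling has rate at least $\tau/(3d)$.

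## 2 Preliminaries

Until Section 6 we fix $H\succ0$ with $d\ge2$, and omit it from the notation when possible. A *call of width $b$* takes a vector $x$ and a set $S$ with $|S|\le b$, and returns $H_S$ and $(Hx)_S$.

If $H=\nabla^2f(\bar x)$, both outputs are blocks of the subspace Hessian for the sketch made of the coordinates in $S$ and the extra column $x$. A call therefore belongs to the oracle model of SSCN.

**Assumption 2.1.** We know a number $\chi\ge d$ such that $\operatorname{Diag}(H)\preceq\chi H$.

One may take $\chi=\max\{d,\max_iH_{ii}/\mu\}$. The notation $\tilde O$ hides factors polynomial in $\log\chi$ and $1/\delta$, where $\delta$ is a tolerance introduced below.

The letter $D$ always denotes a positive diagonal matrix. The *weighted DPP* associated with $D$ draws $S$ with probability proportional to $\det H_S/\det D_S$. The identity of Mutný et al. (2020), applied to $D^{-1/2}HD^{-1/2}$, reads
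$$\mathbb E[H_S^\dagger]=(H+D)^{-1},\qquad \mathbb E|S|=m(H,D):=\operatorname{tr}\big(H(H+D)^{-1}\big).\tag{3}$$

**Definition 2.2 (Benchmarks).** Let $\zeta_{\rm ser}(H)$ be the maximum of (2) over distributions on single coordinates. The best weighted determinantal rate is
$$\zeta_\tau(H):=\sup\{\zeta:\ \zeta(H+D)\preceq H\text{ and }m(H,D)\le\tau\text{ for some }D\}.$$
For $\alpha\in\{\frac12,1\}$, put $\|r\|_\alpha=(\sum_ir_i^\alpha)^{1/\alpha}$ and
$$N_\alpha(H):=\min_{D\preceq H}\big\|(H_{ii}/D_{ii})_i\big\|_\alpha,\qquad \zeta_{\rm acc}(H):=N_{1/2}(H)^{-1/2}.$$

The number $1/\zeta_{\rm acc}$ is the complexity $\sum_i\sqrt{H_{ii}/\lambda_{\min}(H)}$ of accelerated coordinate descent, minimized over all rescalings of the variables.

**Lemma 2.3.**

1. We have $N_1=1/\zeta_{\rm ser}$, $\ N_\alpha\ge d^{1/\alpha}$, $\ \zeta_\tau\le\tau/d$ and $1/\zeta_{\rm acc}\le\sqrt{d/\zeta_{\rm ser}}$.
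2. If $aH\preceq H'\preceq bH$, then each of $\zeta(\mathcal D;\cdot)$, $\zeta_\tau$ and $1/N_\alpha$ is at $H'$ at least $a/b$ times its value at $H$.
3. If $E\succeq0$ is diagonal, then $N_\alpha(H+E)\le N_\alpha(H)$ and $\zeta_{2\tau}(H+E)\ge\zeta_\tau(H)$.

The next lemma shows how much the benchmark $\zeta_\tau$ contains.

**Lemma 2.4.** Let $1\le\tau\le d$.

1. If $u_i>0$, $\sum_iu_i\le\tau$ and $v_i\ge H_{ii}$, then
$$\zeta_\tau\ge\tfrac12\lambda_{\min}\big(H^{1/2}\operatorname{Diag}(u_i/v_i)H^{1/2}\big).$$
In particular, $\zeta_\tau\ge\tau\zeta_{\rm ser}/2$.
2. Let $B$ be positive diagonal, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $B^{-1/2}HB^{-1/2}$. For every integer $0\le k<\tau$,
$$\frac1{\zeta_\tau}\le1+\frac{\sum_{i>k}\lambda_i}{(\tau-k)\lambda_d}.$$

Part 1 covers the ESO rate of every sampling of expected size $\tau$, with $u$ its marginals and $v$ its ESO vector. Part 2 is the tail-eigenvalue bound known for volume sampling, under the best rescaling.

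## 3 Algorithm

The algorithm keeps a shift $\sigma\ge0$, a core $K\subseteq[d]$, and a positive diagonal matrix $D$ indexed by $J=[d]\setminus K$. Let
$$G:=H+\sigma\operatorname{Diag}(H),\qquad C:=G_J-G_{JK}G_K^{-1}G_{KJ},\qquad X:=D^{1/2}C^{-1}D^{1/2}.$$
The Schur complement $C$ is the Hessian left after minimizing over the core. It satisfies $C^{-1}=(G^{-1})_J$. None of these matrices is formed.

Fix $\delta\in(0,\frac1{20}]$, and let $q$ be the least even integer with $q\ge\delta^{-1}\log d$. For $i\in J$, define
$$r_i:=\frac{C_{ii}}{D_{ii}},\qquad p_i:=\frac{r_i^\alpha}{\sum_jr_j^\alpha},\qquad w_i:=\frac{(X^q)_{ii}}{\operatorname{tr}X^q}.$$
The distribution $p$ is the current sampling, and $w$ records where the slowest error modes lie. Progress is measured by
$$\Phi:=\|r\|_\alpha\,\|X\|_q,\qquad\text{where }\|X\|_q:=(\operatorname{tr}X^q)^{1/q}.\tag{4}$$
Since $D/\|X\|_q\preceq C$, we have $\Phi\ge N_\alpha(C)\ge1$.

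There are two modes. In *serial mode* the core stays empty and $\alpha\in\{\frac12,1\}$. In *minibatch mode* an integer $\tau$ is given, $\alpha=1$ and $\delta=\frac1{20}$.

> **Algorithm 1: Balanced Sampling**
>
> 1. Set $\sigma=1$, $K=\emptyset$ and $D=\operatorname{Diag}(H)$. Then repeat lines 2–6.
> 2. Compute $p$ and an estimate $\hat w$ with $\|\hat w-w\|_1\le\delta$.
> 3. **Reweight.** If $\|p-\hat w\|_1>2\delta$, multiply each $D_{ii}$ by $\exp\big(\frac{\delta}{q+1}\operatorname{sign}(p_i-\hat w_i)\big)$.
> 4. **Grow.** Otherwise, in minibatch mode, draw $O(\log\chi)$ batches, each of $16\tau$ independent indices from $p$. If adding some batch to $K$ multiplies $\|r\|_1$ by at most $\frac78$, add it and delete its entries from $D$.
> 5. **Unshift.** If neither move was made and $\sigma>0$, replace $\sigma$ by $\sigma/2$ when $\sigma>1/\chi$, and by $0$ otherwise.
> 6. If no move was made, return $K$, $p$ and $D$.

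### 3.1 Solving the subproblems

Estimating $w$ requires solving systems with $G$. We solve them by accelerated coordinate descent *with the current sampling*. The cost is then controlled by $\Phi$, which the algorithm keeps small.

**Lemma 3.1.** Suppose that $|K|\le d/2$ and that a number $\Lambda\ge\|X\|$ is known. Put
$$\Theta=\sum_i\sqrt{\Lambda r_i}\quad\text{(serial mode)},\qquad \Theta=\frac{\sqrt{2d\Lambda\|r\|_1}}{\tau}\quad\text{(minibatch mode)}.$$
Let $b\in\mathbb R^d$ and $\varepsilon,\beta\in(0,\frac12)$. With probability at least $1-\beta$, $O(\Theta\log\frac1{\varepsilon\beta})$ calls produce $y$ with
$$\|y-G^{-1}b\|_G\le\varepsilon\|G^{-1}b\|_G.$$
The width is $1$ in serial mode and $|K|+O(\tau\log(d/\beta))$ in minibatch mode.

**Lemma 3.2.** Suppose that $O(q\delta^{-2}\log(d/\beta))$ such solves are available with accuracy $\varepsilon=\delta/(64q\sqrt{d\Lambda\|r\|_1})$. With probability at least $1-\beta$, they yield $\hat w$ and $\hat\Lambda$ such that
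$$\|\hat w-w\|_1\le\delta,\qquad \|X\|_q\le\hat\Lambda\le2\|X\|_q.$$

The first pass of Algorithm 1 uses $\Lambda=1$. Each later pass uses twice the $\hat\Lambda$ of the preceding pass.

### 3.2 Special cases

- **Serial mode, $\alpha=1$.** The algorithm solves the semidefinite program for the optimal probabilities of randomized Gauss–Seidel.
- **Serial mode, $\alpha=\frac12$.** It tunes the probabilities and the norm of accelerated coordinate descent together.
- **Frozen $D$ and $\sigma$.** The growth step is block randomly pivoted Cholesky applied to $D^{-1/2}CD^{-1/2}$.

## 4 Related Literature

- *Optimal probabilities.* Dai et al. (2014) and Gower and Richtárik (2015) formulate the problem as a semidefinite program in the full matrix. Chimisov et al. (2018) optimize the same quantity for the Gibbs sampler from an estimated covariance. Closed-form samplings (Nesterov, 2012; Allen-Zhu et al., 2016; Qu and Richtárik, 2016; Hanzely and Richtárik, 2019) optimize bounds in which the strong convexity norm is given.

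- *Adaptive and greedy rules.* Nutini et al. (2015) identify the greedy rate with strong convexity in the $\ell_1$ norm. Glasmachers and Dogan (2014), Perekrestenko et al. (2017), Stich et al. (2017) and Gower et al. (2019) adapt the sampling to observed progress, residuals, or bounds on them. To our knowledge, none of these methods attains $\zeta_{\rm ser}$ on every Hessian when all partial derivatives are counted.

- *Determinantal and block methods.* Rodomanov and Kropotov (2020) and Mutný et al. (2020) analyze determinantal sampling. Dereziński and Yang (2024), Dereziński et al. (2025) and Dereziński and Sidford (2026) give fast solvers governed by the spectral tail. Lok and Rebrova (2025) combine a fixed pivot set with coordinate descent. These guarantees refer to a prescribed scaling, while we search over scalings and cores jointly.

- *Diagonal preconditioning.* The closest work in technique is Jambulapati et al. (2023). They combine packing semidefinite programs with a regularization homotopy to find a near-optimal diagonal preconditioner in time $\tilde O(\operatorname{nnz}(H)\kappa^{3/2})$, where $\kappa$ is the optimal condition number. We borrow the homotopy, which goes back at least to Li et al. (2013).

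- *Other borrowed tools.* Schatten-norm potentials are used for packing by Jambulapati et al. (2020). Gaussian estimation of diagonals follows Spielman and Srivastava (2011), and probing for slow modes is the idea behind bootstrap multigrid (Brandt et al., 2011). Residual-based pivoting is due to Deshpande et al. (2006); see also Chen et al. (2025). The leave-one-out step in Lemma 5.3 follows Cohen et al. (2015).

## 5 Complexity Bounds

### 5.1 Setup

Call a state *balanced* if $\|p-w\|_1\le3\delta$. When line 2 succeeds, lines 4–6 act only in balanced states.

**Lemma 5.1.** If $\|\hat w-w\|_1\le\delta$, a reweighting lowers $\log\Phi$ by at least $\delta^2/(2q+2)$. A growth step multiplies $\Phi$ by at most $\frac78$, and an unshift multiplies it by at most $2$. No move increases $\|X\|$ or $\|r\|_\alpha$ by more than a factor of $2$.

**Lemma 5.2.** In a balanced state, $(1-6\delta)\Phi\le N_\alpha(C)$. Moreover, for every positive diagonal $D'\preceq C$,
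$$\mathbb P_{i\sim p}\big(D'_{ii}\le8D_{ii}/\|X\|_q\big)\ge\tfrac34.\tag{5}$$

The best core depends on the scaling, and the best scaling depends on the core. The next lemma shows that alternating between them cannot stall above the benchmark.

**Lemma 5.3.** In minibatch mode, consider a balanced state with $\Phi>300\,\tau/\zeta_\tau(H)$. With probability at least $\frac17$, adding $16\tau$ independent draws from $p$ to the core multiplies $\|r\|_1$ by at most $\frac78$.

### 5.2 Theory

**Theorem 5.4 (Serial sampling).** Let Assumption 2.1 hold, and run Algorithm 1 in serial mode. Each of the following holds with probability at least $1-1/\chi$, using calls of width one.

1. For $\alpha=1$, the algorithm stops after $\tilde O(\sqrt{d/\zeta_{\rm ser}})$ calls, and
$$\zeta(p;H)\ge(1-6\delta)\,\zeta_{\rm ser}(H).$$
2. For $\alpha=\frac12$, it stops after $\tilde O(1/\zeta_{\rm acc})$ calls. The matrix $D'=D/\hat\Lambda$ satisfies $D'\preceq H$ and $\sum_i\sqrt{H_{ii}/D'_{ii}}\le2/\zeta_{\rm acc}$.

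**Theorem 5.5 (Minibatch sampling).** Let Assumption 2.1 hold, and let $1\le\tau\le d$ be an integer. With probability at least $1-1/\chi$,
$$\tilde O\Big(\sqrt{\frac{d}{\tau\,\zeta_\tau(H)}}\Big)$$
calls of width $O(\tau\log\chi)$ produce a sampling $\mathcal D$ such that
$$|S|=O(\tau\log\chi)\ \text{ always},\qquad \zeta(\mathcal D;H)\ge\zeta_\tau(H).$$
If $d=O(\tau\log\chi)$, take $S=[d]$. Otherwise, $S$ is the core returned by Algorithm 1 together with $600\tau$ independent draws from $p$. Afterwards, Lemma 3.1 solves systems with $H$ with $\Theta=O(\sqrt{d/(\tau\zeta_\tau)})$.

**Remark 1.** The algorithm is not told the value of any benchmark. It stores $\tilde O(d+\tau^2)$ numbers.

We next compare these samplings with other rules. Consider exact coordinate minimization of $\|x\|_H^2$, which is the limiting form of SSCN near the optimum. The guaranteed one-step rate of the greedy Gauss–Southwell–Lipschitz rule is
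$$\gamma:=\min_{x\ne0}\max_i\frac{(Hx)_i^2}{H_{ii}\|x\|_H^2}.$$

**Theorem 5.6 (Random selection is as good as any order).** For every $H\succ0$,
$$\zeta_{\rm ser}\le\gamma\le\frac\pi2\,\zeta_{\rm ser}.$$
Moreover, there is $x^0\ne0$ from which every sequence of exact coordinate minimizations needs at least $1/(5\zeta_{\rm ser})$ steps to divide $\|x\|_H^2$ by four.

The optimal sampling achieves this reduction in expectation, from any start, in $\lceil\log4/\zeta_{\rm ser}\rceil$ steps. The first assertion is a consequence of the $\pi/2$ theorem of Nesterov (1998).

**Theorem 5.7 (Unrestricted minibatches are hard).** Fix integers $c\ge1$ and $a\ge3$. Given a rational $H\succ0$ and an integer $\tau$, it is NP-hard to distinguish between the following cases:

- some distribution on sets of size at most $\tau$ has $\zeta\ge1/(3d^2)$;
- every distribution on sets of size at most $c\tau$ has $\zeta\le d^{-a}$.

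## 6 Local and Global Convergence

We return to problem (1).

**Corollary 6.1 (Local convergence).** Let $M\|\bar x-x^*\|\le\delta\mu$, and learn $\mathcal D$ from $H=\nabla^2f(\bar x)$. On the success event of Theorem 5.4(1),
$$\zeta(\mathcal D;H_*)\ge(1-10\delta)\zeta_{\rm ser}(H_*).$$
On the success event of Theorem 5.5, $\zeta(\mathcal D;H_*)\ge\frac45\zeta_\tau(H_*)$. The local complexity of SSCN is therefore $O(\zeta_{\rm ser}(H_*)^{-1}\log\frac1\varepsilon)$ or $O(\zeta_\tau(H_*)^{-1}\log\frac1\varepsilon)$, respectively.

*Proof.* We have $(1-\delta)H_*\preceq H\preceq(1+\delta)H_*$. Two applications of Lemma 2.3(2) lose a factor $(\frac{1-\delta}{1+\delta})^2\ge1-4\delta$. Now apply the local theorem of Hanzely et al. (2020). ∎

With momentum, the rate improves and the guarantee becomes global.

**Theorem 6.2 (Global convergence).** Suppose that $\mu$, $M$ and $R$ are known, where $f(x^0)-f^*\le\mu R^2/2$. Let $1\le\tau\le d/2$ and $\varepsilon\in(0,\frac12)$. With probability at least $0.9$, a point with $f(x)-f^*\le\varepsilon\mu R^2$ can be found using
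$$\tilde O\left(\sqrt{\frac{d}{\tau\,\zeta_\tau(H_*)}}\left(\sqrt{\frac{MR}\mu}+\log\frac1\varepsilon\right)\right)$$
subspace gradients and subspace Hessians of dimension $\tilde O(\tau)$. With subspaces of dimension two, the first factor can be replaced by $1/\zeta_{\rm acc}(H_*)$.

Here $\tilde O$ hides polylogarithmic factors in $d$, $\|H_*\|/\mu$, $2+MR/\mu$ and $\log\frac1\varepsilon$.

**Remark 2.** The global bound of Hanzely et al. assumes uniform sampling and contains the term $\frac{d-\tau}{\tau}\frac L\mu\log\frac1\varepsilon$, where $L$ is a Lipschitz constant of the gradient. Theorem 6.2 has no polynomial dependence on $L$. Its bound is a product, however, so it need not be smaller in every regime.

## 7 Applications

### 7.1 Diagonal plus low-rank structure

**Corollary 7.1.** Let $H$ be stored as a dense matrix. Suppose that
$$B+Z\preceq H\preceq\kappa(B+Z)$$
for an unknown positive diagonal $B$ and an unknown $Z\succeq0$ of rank at most $k$, where $1\le k\le d/2$. Given $k$, we can solve $Hx=b$ to relative accuracy $\varepsilon$ in the $H$-norm, with probability $0.9$, in
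$$\tilde O\big(d^2\sqrt\kappa\,\log(1/\varepsilon)+dk^2\big)$$
arithmetic operations.

*Proof.* In Lemma 2.4(2) we have $\lambda_d\ge1$ and $\lambda_{k+1}\le\kappa$, so $1/\zeta_{2k}\le1+d\kappa/k$. Theorem 5.5 with $\tau=2k$ and Lemma 3.1 use $\tilde O(\frac dk\sqrt\kappa\log\frac1\varepsilon)$ coordinate descent iterations. Each costs $\tilde O(dk)$ once the core block is factored. Factorizations and Schur diagonals are computed $\tilde O(1)$ times, at cost $\tilde O(dk^2)$ each. ∎

The solvers in Section 4 cover the cases where $B$ is known or $Z=0$. Corollary 7.1 handles both unknown parts at once. It runs in nearly linear time when $\kappa=O(1)$ and $k\le\sqrt d$.

### 7.2 Other bases and the Kaczmarz method

To sample from the columns of an invertible matrix $U$, apply the results to $U^\top HU$. For a nonsingular square system $Ax=b$, the Kaczmarz method is coordinate descent for $H=AA^\top$. Theorem 5.4 then gives near-optimal row probabilities, and Theorem 5.6 compares them with greedy row selection.

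## 8 Future Work

**Batch size.** Theorem 5.5 enlarges the batch by a factor $O(\log\chi)$, while Theorem 5.7 treats only constant enlargements. We do not know whether the logarithm is needed.

**Overcomplete families.** Our proofs use the fact that the sampled directions form a basis. They do not cover general families of overlapping subspaces, such as the rows of a tall system.

**Practical variants.** We have not optimized the polylogarithmic factors or run experiments. It would be useful to extract $\hat w$ from the optimization trajectory, without separate probes.

# Appendix

## A Table of Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $\zeta_{\rm ser},\ \zeta_{\rm acc},\ \zeta_\tau$ | Best serial, accelerated serial and weighted determinantal rates |
| $m(H,D)$ | Expected size of the weighted DPP |
| $G,\ K,\ J,\ C$ | Shifted matrix, core, complement of the core, Schur complement |
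| $X,\ r$ | $D^{1/2}C^{-1}D^{1/2}$ and the diagonal of its inverse |
| $p,\ w$ | Current sampling and location of the slow modes |
| $\Phi$ | The potential (4) |

## B Proofs for Section 2

### B.1 Proof of Lemma 2.3

*Part 1.* For $\zeta>0$, a serial sampling $p$ has rate at least $\zeta$ exactly when $\operatorname{Diag}(p_i/H_{ii})\succeq\zeta H^{-1}$. Equivalently, $D=\operatorname{Diag}(\zeta H_{ii}/p_i)\preceq H$. This $D$ has $\sum_iH_{ii}/D_{ii}=1/\zeta$, and every $D$ arises in this way. Hence $N_1=1/\zeta_{\rm ser}$.

The bound on $N_\alpha$ follows from $D_{ii}\le H_{ii}$. The bound on $\zeta_\tau$ follows by taking traces in $\zeta I\preceq H^{1/2}(H+D)^{-1}H^{1/2}$. The last bound is Cauchy–Schwarz.

*Part 2.* If $\mathbb E H_S^\dagger\succeq\zeta H^{-1}$, then
$$\mathbb E (H')_S^\dagger\succeq\tfrac\zeta bH^{-1}\succeq\tfrac{a\zeta}b(H')^{-1}.$$
For $N_\alpha$, replace $D$ by $aD$. For $\zeta_\tau$, replace $D$ by $bD$, and note that $m(H,D)=d-\operatorname{tr}D(H+D)^{-1}$ increases with $H$.

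*Part 3.* For $N_\alpha$, replace $D$ by $D+E$. No ratio $H_{ii}/D_{ii}$ increases, because each is at least one.

Next let $(\zeta,D)$ be feasible for $\zeta_\tau(H)$ with $\zeta>0$, and put $D'=D+(\zeta^{-1}-1)E$. Then $\zeta(H+E+D')\preceq H+E$, and
$$m(H+E,D')=\operatorname{tr}\big((H+E)(H+D+E/\zeta)^{-1}\big)\le m(H,D)+\zeta d\le2\tau.\qquad∎$$

### B.2 Proof of Lemma 2.4

For part 1, take $D=\operatorname{Diag}(v_i/u_i)$, so that $m(H,D)\le\operatorname{tr}HD^{-1}\le\tau$. The stated eigenvalue $a$ satisfies $aD\preceq H$ and $a\le\tau/d\le1$. Thus $\zeta_\tau\ge a/(1+a)\ge a/2$. The special case is $u=\tau p$ and $v_i=H_{ii}$.

For part 2, take $D=aB$ with $a=\sum_{i>k}\lambda_i/(\tau-k)$. Then $m(H,D)=\sum_i\lambda_i/(\lambda_i+a)\le\tau$, and the rate is $\lambda_d/(\lambda_d+a)$. ∎

In Example 1, the bound $\zeta_\tau\ge\tau/(3d)$ follows by taking $D_{ii}=\epsilon$ on the support of $u$ and $D_{ii}=2d/\tau$ elsewhere.

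## C Proofs for Section 3

### C.1 One accelerated step

We include Nesterov's standard argument in the form that we need.

**Lemma C.1.** Let $\varphi$ be convex with minimizer $x^*$ and minimum $\varphi^*$. Let $\theta\in(0,1]$, $y=(x+\theta z)/(1+\theta)$ and $g=\nabla\varphi(y)$. Suppose that
$$\varphi^*\ge\varphi(y)+\langle g,x^*-y\rangle+\tfrac12\|x^*-y\|^2.$$
Suppose also that $\mathbb E\hat g=g$ and $\mathbb E\varphi(x^+)\le\varphi(y)-\frac{\theta^2}2\mathbb E\|\hat g\|^2$. Put $z^+=(1-\theta)z+\theta y-\theta\hat g$. Then
$$V(x,z):=\varphi(x)-\varphi^*+\tfrac12\|z-x^*\|^2$$
satisfies $\mathbb EV(x^+,z^+)\le(1-\theta)V(x,z)$.

*Proof.* Let $\bar z=(1-\theta)z+\theta y$. Then $\theta(\bar z-x^*)=\theta(y-x^*)+(1-\theta)(y-x)$. Expanding the square and using convexity of $\|\cdot\|^2$ gives
$$\begin{aligned}\mathbb EV(x^+,z^+)\le{}&\varphi(y)-\varphi^*+\tfrac{1-\theta}2\|z-x^*\|^2+\tfrac\theta2\|y-x^*\|^2\\&+\theta\langle g,x^*-y\rangle+(1-\theta)\langle g,x-y\rangle.\end{aligned}$$
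Bound the first inner product by the hypothesis and the second by convexity. ∎

### C.2 Proof of Lemma 3.1

*Accelerated coordinate descent.* We use the method of Hanzely and Richtárik (2019). Let $\varphi$ be a quadratic with Hessian $A\succeq I$. Let $S$ be a random set with marginals $u_i>0$ and pair probabilities $P_{ij}=\mathbb P(i,j\in S)$. Suppose that
$$P\circ A\preceq\Theta^2\operatorname{Diag}(u_i^3),\tag{6}$$
where $\circ$ is the entrywise product. Set $\theta=1/\Theta\le1$ and
$$\hat g=\sum_{i\in S}\frac{g_i}{u_i}e_i,\qquad x^+=y-\theta^2\sum_{i\in S}\frac{g_i}{u_i^2}e_i.$$
By (6),
$$\mathbb E\varphi(x^+)\le\varphi(y)-\frac{\theta^2}2\sum_i\frac{g_i^2}{u_i}=\varphi(y)-\frac{\theta^2}2\mathbb E\|\hat g\|^2.$$
Starting from $x=z=0$, Lemma C.1 gives $\mathbb E\|x^k-x^*\|_A^2\le2(1-\theta)^k\|x^*\|_A^2$. By Markov's inequality, $O(\Theta\log\frac1{\varepsilon\beta})$ iterations suffice.

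Now take $A=\Lambda X^{-1}=\Lambda D^{-1/2}CD^{-1/2}$. Then $A\succeq I$ and $A_{ii}=\Lambda r_i$.

*Serial mode.* Sample one index with probability $u_i=\sqrt{A_{ii}}/\Theta$. Then (6) holds with equality. Each iteration takes one call, and the diagonal takes $d\le\Theta$ calls.

*Minibatch mode.* Put $T=\operatorname{tr}A$ and $\nu=T/\tau$, so that $p_i=A_{ii}/T$. We first remove the large eigenvalues of $A$ with a temporary core.

Let $a_i$ be the columns of $A^{1/2}$. Draw $n$ indices independently from $p$, let $K'$ be their set, and let $\hat A$ be the average of the matrices $a_ia_i^\top/p_i$ over the draws. The matrices
$$(A+\nu I)^{-1/2}(a_ia_i^\top/p_i+\nu I)(A+\nu I)^{-1/2}$$
are positive semidefinite, have mean $I$, and have norm at most $\tau+1$. By the matrix Chernoff bound (Tropp, 2012), their average is $\succeq I/2$ except with probability $d\,e^{-n/(8(\tau+1))}$. So $n=O(\tau\log(d/\beta))$ gives
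$$\hat A+\nu I\succeq\tfrac12(A+\nu I).$$

Let $\Pi$ project onto the orthogonal complement of the sampled columns. Since $\Pi\hat A\Pi=0$, we get $\|\Pi A\Pi\|\le\nu$. The Schur complement $A'$ of $K'$ in $A$ is the Gram matrix of the vectors $\Pi a_i$. Therefore
$$I\preceq A'\preceq\nu I,\qquad A'_{ii}\le A_{ii}.$$

Include each remaining index in $S$ independently with probability $u_i=\min\{1,\tau p_i+\tau/d\}$. Then $\mathbb E|S|\le2\tau$, and $A_{ii}\le\nu u_i$ whenever $u_i<1$. Hence
$$P\circ A'=\operatorname{Diag}(u)A'\operatorname{Diag}(u)+\operatorname{Diag}\big(u_i(1-u_i)A'_{ii}\big)\preceq2\nu\operatorname{Diag}(u_i^2).$$
Since $u_i\ge\tau/d$, condition (6) holds for $A'$ with $\Theta^2=2\nu d/\tau$, as claimed.

*Implementation.* Let $\bar K=K\cup K'$. Up to a known diagonal scaling, $A'$ is the Schur complement $\bar C$ of $\bar K$ in $G$. For $x$ vanishing on $\bar K$,
$$(\bar Cx)_S=(Gx)_S-G_{S\bar K}G_{\bar K}^{-1}(Gx)_{\bar K}.$$
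This takes $\lceil|S|/\tau\rceil$ calls of width $|\bar K|+\tau$. By the scalar Chernoff bound, $k$ iterations take $O(k+\log\frac1\beta)$ calls, except with probability $\beta/3$.

Computing $r$, eliminating $\bar K$ from the right-hand side, and substituting back take $O(d/\tau)$ calls. This is $O(\Theta)$ because $T\ge d/2$. After exact back substitution, the error in the $G$-norm equals the error of the reduced solution in the $\bar C$-norm. The $\bar C$-norm of the exact reduced solution is at most $\|G^{-1}b\|_G$. ∎

### C.3 Proof of Lemma 3.2

Solving with a right-hand side supported on $J$ applies $X$ with relative error $\varepsilon$ in the $X^{-1}$-norm. The condition number of $X$ is at most $\operatorname{tr}(\Lambda X^{-1})=\Lambda\|r\|_1$. So the Euclidean relative error is at most $\varepsilon'=\delta/(64q\sqrt d)$.

Let $\Gamma$ have $|J|$ rows and $n=O(\delta^{-2}\log(d/\beta))$ columns, with independent $N(0,1/n)$ entries. Put $Y=X^{q/2}\Gamma$. By chi-square concentration, with probability at least $1-\beta$ we have $\|\Gamma\|_F\le2\sqrt d$, and every row satisfies
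$$\big|\|Y_i\|^2-(X^q)_{ii}\big|\le\tfrac\delta8(X^q)_{ii}.$$

Applying $X$ approximately $q/2$ times to each column gives $\hat Y$ with
$$\|\hat Y-Y\|_F\le\big((1+\varepsilon')^{q/2}-1\big)\|X\|^{q/2}\|\Gamma\|_F\le\tfrac\delta{32}\sqrt{\operatorname{tr}X^q}.$$
By Cauchy–Schwarz,
$$\sum_i\big|\|\hat Y_i\|^2-(X^q)_{ii}\big|\le\tfrac\delta8\operatorname{tr}X^q+\|\hat Y-Y\|_F\big(\|\hat Y\|_F+\|Y\|_F\big)\le\tfrac\delta4\operatorname{tr}X^q.$$
Take $\hat w_i=\|\hat Y_i\|^2/\|\hat Y\|_F^2$ and $\hat\Lambda=(2\|\hat Y\|_F^2)^{1/q}$. Normalization at most doubles the $\ell_1$ error. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

*Reweighting.* Put $\eta=\delta/(q+1)$, $h_i=\eta\operatorname{sign}(p_i-\hat w_i)$ and $B=\operatorname{Diag}(e^{h_i})$. The new matrix is $B^{1/2}XB^{1/2}$. The inequality of Lieb and Thirring (1976) gives
$$\operatorname{tr}(B^{1/2}XB^{1/2})^q\le\operatorname{tr}(B^qX^q)=\operatorname{tr}X^q\sum_iw_ie^{qh_i}.$$
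By Hoeffding's lemma, the change in $\log\Phi$ is at most
$$\frac1\alpha\log\sum_ip_ie^{-\alpha h_i}+\frac1q\log\sum_iw_ie^{qh_i}\le\langle w-p,h\rangle+\frac{(q+1)\eta^2}2.$$
Also $\langle p-w,h\rangle\ge\eta(\|p-\hat w\|_1-\|\hat w-w\|_1)\ge\eta\delta$, which proves the claimed decrease. Both $\|X\|$ and $\|r\|_\alpha$ grow by at most $e^\eta<2$.

*Growth.* Since $C^{-1}=(G^{-1})_J$, the new $X$ is a principal submatrix of the old one. Its operator and Schatten norms do not increase. The test in line 4 supplies the factor $\frac78$.

*Unshift.* The new matrix $G^+$ satisfies $G/2\preceq G^+\preceq G$. For the last unshift, this follows from Assumption 2.1. The Schur complements satisfy the same inequalities. So $r$ does not increase, and $X^+\preceq2X$. ∎

### D.2 Proof of Lemma 5.2

Let $D'\preceq C$ and $\rho_i=D'_{ii}/D_{ii}$, so that $\operatorname{Diag}(\rho)\preceq X^{-1}$. By Hölder's inequality,
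$$\sum_iw_i\rho_i\le\frac{\operatorname{tr}X^{q-1}}{\operatorname{tr}X^q}\le\frac{d^{1/q}}{\|X\|_q}\le\frac{e^\delta}{\|X\|_q}.\tag{7}$$
The total variation distance between $p$ and $w$ is at most $3\delta/2$. Markov's inequality therefore gives
$$\mathbb P_{i\sim p}\big(\rho_i>8/\|X\|_q\big)\le e^\delta/8+3\delta/2\le\tfrac14,$$
which is (5).

Next put $n_i=\min\{p_i,w_i\}$ and $n=\sum_in_i\ge1-3\delta/2$. Jensen's inequality gives
$$\sum_ip_i\rho_i^{-\alpha}\ge\sum_in_i\rho_i^{-\alpha}\ge n^{1+\alpha}\Big(\sum_in_i\rho_i\Big)^{-\alpha}.$$
Combining this with (7) and $\alpha\ge\frac12$,
$$\big\|(C_{ii}/D'_{ii})_i\big\|_\alpha=\|r\|_\alpha\Big(\sum_ip_i\rho_i^{-\alpha}\Big)^{1/\alpha}\ge n^3e^{-\delta}\Phi\ge(1-6\delta)\Phi.$$
Minimize over $D'$. ∎

### D.3 Proof of Lemma 5.3

By Lemma 2.3(3), there are $\zeta$ and a positive diagonal $D^\circ$ with
$$\zeta D^\circ\preceq G,\qquad m(G,D^\circ)\le2\tau,\qquad\zeta\Phi\ge272\tau.$$
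They are used only in the analysis.

Let $a_i$ be the columns of $G^{1/2}$. Then $C_{ii}$ is the squared distance from $a_i$ to the span of the core columns. The function $\psi(Y)=\operatorname{tr}Y(Y+I)^{-1}$ is concave and increasing on positive semidefinite matrices. The matrix $Q=\sum_{i=1}^da_ia_i^\top/D^\circ_{ii}$ satisfies $\psi(Q)=m(G,D^\circ)$.

Let $t=16\tau$. Draw the batch $i_1,\dots,i_t$ and one more index $i_0$, independently from $p$. Define
$$b_j=\frac{a_{i_j}}{\sqrt{(t+1)\,p_{i_j}D^\circ_{i_ji_j}}},\qquad\hat Q=\sum_{j=0}^tb_jb_j^\top.$$
We have $\mathbb E\hat Q\preceq Q$, so $\mathbb E\psi(\hat Q)\le2\tau$. Also $\psi(\hat Q)=\sum_jb_j^\top(\hat Q+I)^{-1}b_j$. Exchangeability and the Sherman–Morrison formula give
$$\mathbb E\frac{\xi}{1+\xi}\le\frac{2\tau}{t+1}\le\frac18,\qquad\text{where }\xi:=b_0^\top\Big(I+\sum_{j=1}^tb_jb_j^\top\Big)^{-1}b_0.$$
Thus $\xi\le1$ with probability at least $\frac34$.

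The number $\xi$ is at least the squared distance from $b_0$ to the span of $b_1,\dots,b_t$. Write $C^+_{ii}$ for the Schur diagonal after the batch is added, with value zero on the batch. For $i=i_0$, with probability at least $\frac34$,
$$C^+_{ii}\le(t+1)\,p_iD^\circ_{ii}.\tag{8}$$

Minimizing $x^\top Gx\ge\zeta x^\top D^\circ x$ over the core coordinates shows that $\zeta D^\circ_J\preceq C$. By (5), with probability at least $\frac34$,
$$D^\circ_{ii}\le\frac{8D_{ii}}{\zeta\|X\|_q}.\tag{9}$$

Both (8) and (9) hold with probability at least $\frac12$. Since $p_iD_{ii}=C_{ii}/\|r\|_1$, they imply
$$C^+_{ii}\le\frac{8(t+1)}{\zeta\Phi}\,C_{ii}\le\frac{C_{ii}}2.$$
We always have $C^+_{ii}\le C_{ii}$. Consequently,
$$\mathbb E\frac{\|r^+\|_1}{\|r\|_1}=\mathbb E\frac{C^+_{i_0i_0}}{C_{i_0i_0}}\le\frac34.$$
By Markov's inequality, $\|r^+\|_1/\|r\|_1$ exceeds $\frac78$ with probability at most $\frac67$. ∎

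### D.4 Proofs of Theorems 5.4 and 5.5

In minibatch mode, assume that $d\ge c_0\tau\log\chi$ for a large absolute constant $c_0$. Otherwise $S=[d]$ has rate one, and a single call reveals $H$.

Call a pass *successful* if its solves and estimates meet their guarantees, and line 4 finds a batch whenever it is executed in a state covered by Lemma 5.3. We first analyze a run of successful passes.

*Number of passes.* Initially $r_i=2$ and $X\preceq I$, so $\Phi\le3d^{1/\alpha}$. There are at most $\log_2\chi+2$ unshifts. By Lemma 5.1, $\Phi\le12\chi^3$ throughout.

Since $\Phi\ge1$ while $J\neq\emptyset$, the total decrease of $\log\Phi$ is $O(\log\chi)$. Hence there are $O(\delta^{-3}\log^2\chi)$ reweightings and $O(\log\chi)$ growth steps. By induction, $|K|=O(\tau\log\chi)\le d/2$ throughout.

*Size of the potential.* Consider a state in which the algorithm unshifts or returns. In serial mode, Lemmas 5.2 and 2.3(3) give
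$$\Phi\le\frac{N_\alpha(H)}{1-6\delta}.\tag{10}$$
In minibatch mode, Lemma 5.3 gives
$$\Phi\le\frac{300\,\tau}{\zeta_\tau(H)}.\tag{11}$$
After such a state, $\Phi$ at most doubles and then decreases until the next such state. Lemma 2.3(1) bounds the initial value. So at all times $\Phi\le\bar\Phi$, where $\bar\Phi=3N_\alpha(H)$ in serial mode and $\bar\Phi=600\tau/\zeta_\tau(H)$ in minibatch mode.

*Cost.* By Lemmas 5.1 and 3.2, the value of $\Lambda$ used in each pass satisfies $\Lambda\ge\|X\|$ and $\Lambda\|r\|_\alpha\le8\bar\Phi$. In Lemma 3.1 we therefore have:

- $\Theta=O(\sqrt{d/\zeta_{\rm ser}})$ in serial mode with $\alpha=1$, by Cauchy–Schwarz;
- $\Theta=O(1/\zeta_{\rm acc})$ in serial mode with $\alpha=\frac12$;
- $\Theta=O(\sqrt{d/(\tau\zeta_\tau)})$ in minibatch mode.

A pass uses $\tilde O(1)$ solves. Each trial in line 4 takes $O(d/\tau)$ calls, which is within the last bound because $\zeta_\tau\le\tau/d$.

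*Probability.* Choose the parameters $\beta$ and the number of trials so that, given a successful past, a pass fails with probability at most $(\delta/\chi)^{c_1}$. This costs only logarithmic factors and keeps the minibatch widths at $O(\tau\log\chi)$. For a large constant $c_1$, a union bound over the passes gives failure probability at most $1/\chi$.

*Serial output.* At termination $C=H$. For $\alpha=1$, we have $\operatorname{Diag}(p_i/H_{ii})=D^{-1}/\|r\|_1$. Hence
$$\zeta(p;H)=\frac1{\|r\|_1\|X\|}\ge\frac1\Phi,$$
and (10) proves part 1. For $\alpha=\frac12$, we have $D/\hat\Lambda\preceq H$ and
$$\sum_i\sqrt{\hat\Lambda r_i}\le\sqrt{2\Phi}\le2/\zeta_{\rm acc}.$$

*Minibatch output.* Let $j_1,\dots,j_n$ be $n=600\tau$ independent draws from $p$. Let $T$ be their set and $S=K\cup T$. For $g\in\mathbb R^d$, put $\tilde g=g_J-H_{JK}H_K^{-1}g_K$. Block elimination gives
$$g^\top H_S^\dagger g=g_K^\top H_K^{-1}g_K+\tilde g^\top C_T^\dagger\tilde g,\qquad g^\top H^{-1}g=g_K^\top H_K^{-1}g_K+\tilde g^\top C^{-1}\tilde g.\tag{12}$$

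For $z\in\mathbb R^J$, the vector $\hat z=\frac1n\sum_le_{j_l}z_{j_l}/p_{j_l}$ is supported on $T$ and has mean $z$. Moreover,
$$\mathbb E\,\hat z^\top C\hat z\le z^\top Cz+\frac{\|r\|_1}n\,z^\top Dz\le\Big(1+\frac\Phi n\Big)z^\top Cz.$$
Use the inequality $\tilde g^\top C_T^\dagger\tilde g\ge2\langle\tilde g,\hat z\rangle-\hat z^\top C\hat z$ with $z=C^{-1}\tilde g/(1+\Phi/n)$, and take expectations. Together with (11) and (12), this gives
$$\zeta(\mathcal D;H)\ge\frac1{1+\Phi/n}\ge\frac{2\zeta_\tau}{1+2\zeta_\tau}\ge\zeta_\tau.$$
The last step uses $\zeta_\tau\le\tau/d\le\frac12$. ∎

### D.5 Proof of Theorem 5.6

All quantities are invariant under diagonal rescaling, so assume $H_{ii}=1$. Substituting $g=Hx$, and using Lemma 2.3(1), we get
$$\frac1\gamma=\max_{s\in\{\pm1\}^d}s^\top H^{-1}s,\qquad\frac1{\zeta_{\rm ser}}=\min\Big\{\sum_iy_i:\operatorname{Diag}(y)\succeq H^{-1}\Big\}.$$
By semidefinite duality, the second quantity equals
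$$\max\{\langle H^{-1},Y\rangle:\ Y\succeq0,\ Y_{ii}=1\}.$$
Nesterov (1998) proves that, for a positive semidefinite objective, the maximum over sign vectors lies between $2/\pi$ times this relaxation and the relaxation itself. This is the first assertion.

Let $s$ be a maximizing sign vector and $x^0=H^{-1}s$. Then $\|x^0\|_H^2=s^\top x^0=1/\gamma$. An exact coordinate step of length $h$ lowers $\|x\|_H^2$ by $h^2$ and changes $s^\top x$ by $\pm h$.

After $k$ steps, put $\varrho=\|x^k\|_H/\|x^0\|_H$. Cauchy–Schwarz gives $s^\top x^k\le\varrho/\gamma$, so
$$\frac{1-\varrho}\gamma\le\sum_{j=1}^k|h_j|\le\sqrt{\frac{k(1-\varrho^2)}\gamma}.$$
If $\varrho\le\frac12$, then $\gamma k\ge\frac{1-\varrho}{1+\varrho}\ge\frac13$. Therefore $k\ge\frac2{3\pi\zeta_{\rm ser}}\ge\frac1{5\zeta_{\rm ser}}$. ∎

### D.6 Proof of Theorem 5.7

We use a theorem of Bellare et al. (1993), in the form stated by Arora et al. (1997). For every constant $c$, given a set system and an integer $t$, it is NP-hard to distinguish the following cases:

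- some $t$ sets cover every element exactly once;
- every cover uses more than $2ct$ sets.

We may assume that the sets cover the universe. Adding all singletons then preserves both cases.

Let $A$ be the incidence matrix, with $n\ge t$ columns. Use variables $x_0\in\mathbb R$ and $x_1,\dots,x_n\in\mathbb R^n$, so that $d=n^2+1$. Set $\tau=nt+1$, $\epsilon=d^{-a-1}$ and
$$\|x\|_H^2=\sum_{j=1}^n\|Ax_j-x_0\mathbf 1\|^2+\epsilon\|x\|^2.$$

*First case.* Let $z$ be the indicator of the exact cover. Let $S_0$ be the support of $(1,z,\dots,z)$, and let $S_j$ be the $j$-th block. All these sets have size at most $\tau$.

Write $x=\sum_{j=0}^ny_j$, where $y_0=x_0(1,z,\dots,z)$ and, for $j\ge1$, $y_j$ equals $x_j-x_0z$ on block $j$ and zero elsewhere. Since $Az=\mathbf 1$,
$$\sum_{j=0}^n\|y_j\|_H^2\le\sum_{j=1}^n\|Ax_j-x_0\mathbf 1\|^2+\epsilon\Big((1+3nt)x_0^2+2\sum_{j=1}^n\|x_j\|^2\Big)\le3d\|x\|_H^2.$$
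Let $P_j$ be the $H$-orthogonal projection onto vectors supported on $S_j$. Applying Cauchy–Schwarz to $\|x\|_H^2=\sum_j\langle P_jx,y_j\rangle_H$ gives
$$\sum_j\|P_jx\|_H^2\ge\frac{\|x\|_H^2}{3d}.$$
So the uniform distribution on $S_0,\dots,S_n$ has $\zeta\ge1/(3d^2)$.

*Second case.* A set $S$ of size at most $c\tau\le2cnt$ meets some block in at most $2ct$ indices. The corresponding sets leave an element uncovered. Hence $\|x\|_H^2\ge x_0^2$ for all $x$ supported on $S$, which means that $e_0^\top H_S^\dagger e_0\le1$.

Taking $x_0=1$ and the indicator of the singletons in each block gives $\|x\|_H^2\le\epsilon d$. Thus $e_0^\top H^{-1}e_0\ge1/(\epsilon d)$. Every distribution on such sets therefore has $\zeta\le\epsilon d=d^{-a}$. ∎

## E Proof of Theorem 6.2

The method runs in stages. A stage starts from a point $\bar x$ with $f(\bar x)-f^*\le\mu\rho^2/2$, where $\rho=R$ initially. Then $\|\bar x-x^*\|\le\rho$. Put
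$$W=\nabla^2f(\bar x)+7M\rho I,\qquad\theta=(1+14M\rho/\mu)^{-1/2}.$$

*Learning.* The matrix $W$ lies between $\frac67$ and $\frac87$ times $H_*+7M\rho I$. By Lemma 2.3,
$$\zeta_{2\tau}(W)\ge\tfrac34\zeta_\tau(H_*),\qquad N_{1/2}(W)\le\tfrac43N_{1/2}(H_*).$$
Apply Theorem 5.5 to $W$ with parameter $2\tau$, or apply Theorem 5.4(2). Write $\Theta_*$ for $\sqrt{d/(\tau\zeta_\tau(H_*))}$ or $1/\zeta_{\rm acc}(H_*)$, respectively. Learning costs $\tilde O(\Theta_*)$ calls. Each later solve with $W$ costs $O(\Theta_*)$ calls times the logarithm in Lemma 3.1, and a full gradient costs $O(\Theta_*)$ calls.

*Iterations.* On the ball $\mathcal B=\{y:\|y-x^*\|\le6\rho\}$ we have
$$\theta^2W\preceq\nabla^2f(y)\preceq W,\qquad W\succeq\frac{\mu}{2\theta^2}I.\tag{13}$$
Start with $x=z=\bar x$ and iterate
$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-v,\qquad z^+=(1-\theta)z+\theta y-\frac v\theta.$$
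Here $v$ approximates $W^{-1}\nabla f(y)$ with relative error $\varepsilon_0=\theta^3/12$ in the $W$-norm.

Define
$$V=f(x)-f^*+\tfrac{\theta^2}2\|z-x^*\|_W^2.$$
By (13), initially $V\le\mu\rho^2$. We show by induction that $V^+\le(1-\theta/2)V$.

Suppose that $V\le\mu\rho^2$, and put $a=\sqrt{2V}/\theta$. Strong convexity gives $x\in\mathcal B$. By (13), the points $x$, $z$ and $y$ are within $W$-distance $a$ of $x^*$, and the $W$-ball of radius $3a$ about $x^*$ lies in $\mathcal B$. Also $\|W^{-1}\nabla f(y)\|_W\le a$. So both the exact and the approximate $x^+$ lie in $\mathcal B$.

For the exact $v$, apply Lemma C.1 to $f/\theta^2$ in the $W$-inner product. It gives $V^+\le(1-\theta)V$. In particular, the exact $x^+$ and $z^+$ are within $W$-distance $a$ of $x^*$.

An error $e$ in $v$ with $\|e\|_W\le\varepsilon_0a$ raises each of the two terms of $V^+$ by at most $a\|e\|_W+\frac12\|e\|_W^2$. The total increase is at most $3\varepsilon_0a^2=\theta V/2$, which completes the induction.

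*Total cost.* If $M\rho>\mu$, run $O(1/\theta)$ iterations, so that $V\le\mu\rho^2/8$, and start a new stage with $\rho/2$. There are $O(\log(2+MR/\mu))$ such stages. Their iteration counts sum to $O(\sqrt{MR/\mu})$.

In the first stage with $M\rho\le\mu$, we have $\theta\ge15^{-1/2}$. Then $O(\log\frac1\varepsilon)$ iterations give $V\le\varepsilon\mu R^2$.

Finally, enlarge $\chi$ and choose the failure probabilities of the solves so that a union bound over all stages and iterations gives at most $0.1$. This affects only the hidden logarithmic factors. ∎
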